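# Solving variational inequality problems from the seed operator alone: the threshold λL = 1

Claude

*Autonomous unpublished manuscript*

**Abstract** Sahu's unified framework attaches three extragradient operators to the seed operator $S=P_C(I-\lambda F)$, where $F$ is $L$-Lipschitz continuous. All three use values of $F$ that cannot in general be read off from $S$. We ask whether evaluations of $S$ alone suffice. Consider problems with a Minty point on bounded subsets of an infinite-dimensional Hilbert space. We prove that a deterministic method can make $\|x-Sx\|/\operatorname{diam}C$ uniformly small from evaluations of $S$ if and only if $\lambda L\le1$. A Mann iteration with fractional memory, tuned to a budget of $n$ evaluations, has best residual $O(n^{-\arccos(\lambda L)/\pi})$ for $\lambda L<1$ and $O((\log\log n/\log n)^2)$ for $\lambda L=1$. For $\lambda L<1/2$, random restarts give $o(n^{-1/2})$ almost surely. For pseudo-monotone operators on bounded sets there is no threshold: the seed suffices for every $\lambda$, although our method for this case is very expensive.

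**Keywords** Seed operator · Minty point · Pseudo-monotone operator · Mann iterative method · Oracle complexity

**Mathematics Subject Classification** 47J20 · 47J26 · 65K15

## 1 Introduction

### 1.1 Fixed point iterations for expansive operators

The iterations of Mann [14] and Halpern [8] treat an operator $S$ as a black box: they evaluate it and combine the results. Their theory rests on nonexpansiveness. Without it, even a Lipschitz self-map of a Hilbert ball may have no approximate fixed points [2].

For a $\gamma$-Lipschitz self-map of a convex set of diameter $D$, with $\gamma>1$, Diakonikolas [7] efficiently reaches the residual $(\gamma-1)D+\varepsilon$. Arbitrarily small residuals require more structure, such as gradual expansiveness [7] or a weak Minty inequality for $I-S$, see [1].

### 1.2 Variational inequality problems

Let $C$ be a nonempty closed convex subset of a real Hilbert space $X$, and let $F:X\to X$ be $L$-Lipschitz continuous. The problem $\mathrm{VI}(C,F)$ asks for $x^*\in C$ with $\langle Fx^*,x-x^*\rangle\ge0$ for all $x\in C$. For every $\lambda>0$, its solutions are the fixed points of
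$$S=P_C(I-\lambda F).$$
A *Minty point* is a point $v\in C$ such that
$$\langle Fx,x-v\rangle\ge0\quad\text{for all }x\in C. \tag{1}$$
By continuity, Minty points are solutions. The converse holds when $F$ is pseudo-monotone.

Sahu [18] calls $S$ the *seed operator*. He treats the methods of Korpelevich [10], Tseng [20] and Censor, Gibali and Reich [4] as iterations of strongly quasi-nonexpansive *algorithmic operators* attached to $S$, with best-iterate rate $o(1/\sqrt n)$. Extragradient rates under (1) alone are given by Dang and Lan [6]. For monotone $F$, the rate $O(1/n)$ is available [3, 19]. These methods access $F$ and $C$ separately. The flow $\dot x=Sx-x$, whose stability is studied in [16], uses only the seed.

### 1.3 Observations

- (O1) The projection discards the normal component of $F$. Thus the algorithmic operators of [18] are unavailable to someone who observes only projected responses $x\mapsto Sx$.
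- (O2) One cannot simply substitute $S$ for an algorithmic operator. If $C=\mathbb R^2$ and $F$ is the rotation by $\pi/2$, a Mann step for $S$ with parameter $\alpha$ multiplies the distance to the solution by $\sqrt{1+\alpha^2\lambda^2}$.
- (O3) The quasi-nonexpansiveness estimates in [18, Propositions 4.3–4.5] use pseudo-monotonicity only through (1).

This suggests two questions, which to our knowledge have not been considered.

- (Q1) Under (1), for which $\lambda$ can the problem be solved from the seed alone?
- (Q2) Does pseudo-monotonicity change the answer?

### 1.4 Contributions

We measure accuracy by $\|x-Sx\|$ and count evaluations of $S$. For bounded sets in infinite dimension and deterministic methods, the answer to (Q1) is exactly $\lambda L\le1$ (Theorem 5.2). Beyond this value every such method can be kept above a fixed residual for any prescribed number of evaluations, even if it knows $C$. So the step bound $1/L$, familiar as a stability condition for extragradient methods, also marks where the seed stops carrying enough information.

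For $\lambda L\le1$ we give an explicit method and rates, without boundedness of $C$ (Corollary 3.1). For $\lambda L<1/2$, a randomized variant recovers the rate of [18] almost surely (Theorem 3.4). It also converges weakly almost surely if $F$ is pseudo-monotone and $I-S$ is demiclosed at zero (Theorem 4.1).

The answer to (Q2) is yes. On bounded sets, pseudo-monotone problems can be solved from the seed for every $\lambda$ (Theorem 4.3). The threshold is sharp, but we do not claim that our rates are optimal.

### 1.5 Organization of the paper

Section 2 collects the tools. Section 3 presents two seed methods, and Section 4 treats pseudo-monotone problems. Section 5 constructs the hard problems, and Section 6 lists open questions. The longer proofs are in the appendices.

## 2 Mathematical preliminaries

We keep the assumptions of Section 1.2 on $C$ and $F$, and write
$$\sigma=\lambda L>0,\qquad G=\lambda F,\qquad r=I-S,\qquad \Phi=I+G.$$
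The operator $F$ is *pseudo-monotone on $C$* if $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$ for $x,y\in C$. The characterization of the projection reads
$$\langle r(x)-Gx,\;Sx-z\rangle\ge0\quad\text{for all }x\in X,\ z\in C. \tag{2}$$

**Definition 2.1** A *deterministic seed method with $n$ evaluations* receives a starting point $u$ and evaluates $S$ at $n$ points of $X$. Each of these points, and the output $\hat x$, is an arbitrary function of $u$ and the earlier answers.

A class of problems with bounded $C$ is *seed-solvable* if, for every $\varepsilon>0$, one such method achieves $\|r(\hat x)\|\le\varepsilon\operatorname{diam}C$ for all problems in the class and all $u\in C$.

**Lemma 2.1** *Let $v$ be a Minty point, $u\in X$, $a=Su$ and $\varrho=(1+\sigma)(\|a-v\|+\|r(u)\|)$. For $x\in C$ and $\xi=x-a$, the following hold:*

- (a) $\langle r(x),\Phi x-v\rangle\ge\|r(x)\|^2$.
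- (b) $\langle Ga,\xi\rangle\ge-(1+\sigma)\|r(u)\|\,\|\xi\|$.
- (c) $\langle\xi,\Phi a-v\rangle\ge-\varrho\|\xi\|$ *and* $\langle\xi,\Phi x-v\rangle\ge\|\xi\|^2-\varrho\|\xi\|-\varrho^2/4$.
- (d) $\varrho\le(1+\sigma)(3+2\sigma)\|u-v\|$.

*Proof* (a) Adding $\langle Gx,x-v\rangle\ge0$ to (2) with $z=v$ gives $\langle r(x),Sx+Gx-v\rangle\ge0$. Substitute $Sx=x-r(x)$.

(b) By (2), $\langle Gu,\xi\rangle\ge\langle r(u),\xi\rangle$. Moreover, $\|Ga-Gu\|\le\sigma\|r(u)\|$.

(c) The first inequality follows from (b). By (1), and by (b) applied at $v$,
$$\langle Gx,\xi\rangle\ge\langle Gx,v-a\rangle\ge-\sigma\|\xi\|\,\|a-v\|-(1+\sigma)\|r(u)\|\,\|a-v\|.$$
The last product is at most $\varrho^2/4$. Now add $\langle\xi,x-v\rangle\ge\|\xi\|^2-\|\xi\|\,\|a-v\|$.

(d) The operator $S$ is $(1+\sigma)$-Lipschitz and fixes $v$. ∎

A two-point version of (a) for monotone operators appears in [19]. The difficulty in using (a) is that a seed method cannot evaluate $\Phi$.

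For $b\in(0,1)$, define $c_j$ and $\gamma_j$ by
$$(1-\zeta)^b=1-\sum_{j\ge1}c_j\zeta^j,\qquad (1-\zeta)^{b-1}=\sum_{j\ge0}\gamma_j\zeta^j .$$
Then $c_j>0$, $c_1=b$, $\sum_jc_j=1$ and $\gamma_j=1-\sum_{i\le j}c_i\in(0,1]$. For a sequence with $\xi_n=0$ for $n\le0$, the fractional difference (see [12]) is
$$(D^b\xi)_n=\xi_n-\sum_{j\ge1}c_j\xi_{n-j}.$$
We put
$$\delta=\max\Big\{0,\ \frac{\sigma}{\cos(b\pi/2)}-1\Big\}. \tag{3}$$

**Lemma 2.2** *Let $\xi_n,f_n\in X$ vanish for $n\le0$ and satisfy $\|f_n-f_k\|\le\sigma\|\xi_n-\xi_k\|$ for all $n,k\in\mathbb Z$. Then, for every $N\ge1$,*
$$\sum_{n=1}^N\langle(D^b\xi)_n,\xi_n+f_n\rangle\ge-\delta\sum_{n=1}^N\langle(D^b\xi)_n,\xi_n\rangle .$$

The proof (Appendix-I) combines the sector condition and the contraction property from the theory of Dirichlet forms [13]. Its use below is in the spirit of the multiplier method of Zames and Falb [21].

**Lemma 2.3** (Benyamini and Sternfeld [2]) *The closed unit ball $B$ of an infinite-dimensional normed space admits a Lipschitz map $\psi:B\to B$ with $\inf_{w\in B}\|w-\psi(w)\|>0$.*

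## 3 Seed methods and their convergence analysis

### 3.1 The fractional Mann iteration method

The first method is a mean value iteration in the spirit of [14], with an anchor as in [8].

**Algorithm 3.1** Fix $b\in(0,1)$, $t>0$ and $K\ge\max\{1/b,\,8(1+\sigma)\}$.

(i) **Initialization:** Given $u\in X$, put $a=Su$ and $x_n=a$ for $n\le0$.

(ii) **Iterative step:** For $n\ge1$, compute
$$x_n=\frac1{K+t}\Big(ta+K\sum_{j\ge1}c_jx_{n-j}+Sx_{n-1}-x_{n-1}\Big). \tag{4}$$

Since $Kc_1\ge1$, formula (4) is a convex combination of finitely many points of $C$. Hence $x_n\in C$.

**Proposition 3.1** *Let $v$ be a Minty point, $t\ge2\delta^2$, $q\in(0,1)$ and $\tau=K(1-q)^b$. Put $\xi_n=x_n-a$, and let $\nu$ be a random index with $\mathbb P(\nu=n)=(1-q)q^{n-1}$ for $n\ge1$. Then $\mathbb E\|\xi_\nu\|^2<\infty$ and*
$$\mathbb E\Big[\tfrac12\|r(x_{\nu-1})\|^2-\delta^2\|\xi_\nu\|^2+t\langle\xi_\nu,\Phi x_\nu-v\rangle+\tau\langle\xi_\nu,\Phi a-v\rangle\Big]\le0. \tag{5}$$

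The proof is in Appendix-II. In the next theorem the random index serves only for averaging, and the method is deterministic.

**Theorem 3.2** *Let $v$ be a Minty point, $N\ge2$ and $t=2\delta^2+KN^{-b}$. After $N+1$ evaluations of $S$, Algorithm 3.1 has found a point with residual satisfying*
$$\min_{0\le n<N}\|r(x_n)\|^2\le8\,(2\delta^2+KN^{-b})\,\varrho^2,$$
*where $\varrho$ is as in Lemma 2.1.*

*Proof* Take $q=1-1/N$, so that $\tau\le t$ and $\delta^2\le t/2$. By (5) and Lemma 2.1(c),
$$\tfrac12\mathbb E\|r(x_{\nu-1})\|^2\le t\,\mathbb E\big[-\tfrac12\|\xi_\nu\|^2+2\varrho\|\xi_\nu\|+\tfrac14\varrho^2\big]\le\tfrac94t\varrho^2 .$$
Finally, $\mathbb P(\nu\le N)=1-q^N\ge1-\exp(-1)>9/16$. ∎

**Corollary 3.1** *Let $v$ be a Minty point, and choose $t$ as in Theorem 3.2.*

(a) *If $\sigma<1$, take $b=\frac2\pi\arccos\sigma$ and $K=\max\{16,1/b\}$. Then*
$$\min_{0\le n<N}\|r(x_n)\|\le29\sqrt K\,\|u-v\|\,N^{-\arccos(\sigma)/\pi}.$$

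(b) *If $\sigma=1$ and $N$ is large, take $b=5\log\log N/\log N$ and $K=1/b$. Then, for an absolute constant $M$,*
$$\min_{0\le n<N}\|r(x_n)\|\le M\,\|u-v\|\Big(\frac{\log\log N}{\log N}\Big)^2 .$$

*Proof* Lemma 2.1(d) gives $\varrho\le10\|u-v\|$. In (a), $\delta=0$. In (b), $K\ge16$ for large $N$, $\delta=O(b^2)$, and $KN^{-b}=b^{-1}(\log N)^{-5}\le b^4$. ∎

### 3.2 The randomly restarted method

**Algorithm 3.3** Let $\sigma<1/2$ and $\kappa=1-2\sigma$. Put $b=2/3$, $K=12$ and $t=\kappa/60$, and define $q$ by $K(1-q)^b=\kappa t/2$.

(i) **Initialization:** Choose $u_0\in X$.

(ii) **Iterative step:** Draw $\nu$ as in Proposition 3.1, independently of the past. Run Algorithm 3.1 from $u=u_k$ for $\nu$ steps and put $u_{k+1}=x_\nu$.

A round uses $\nu+1$ evaluations, and the mean of this number depends only on $\sigma$. We have not optimized the constants.

**Theorem 3.4** *Let $\sigma<1/2$ and let $v$ be a Minty point. For Algorithm 3.3, the following hold:*

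- (a) $\sum_{k\ge1}\mathbb E\|r(u_k)\|^2\le52\|u_0-v\|^2$.
- (b) *Almost surely, the best residual found in $n$ evaluations is $o(1/\sqrt n)$.*
- (c) *Almost surely, $\lim_k\|u_k-v\|$ exists.*

*Proof* Consider one round, conditionally on its starting point $u$. Write $w=\Phi a-v$, $\xi=\xi_\nu$, $r_+=r(x_\nu)$ and $a_+=Sx_\nu$.

Here $\delta=0$, $\tau=\kappa t/2$ and $q\ge1/2$. Furthermore,
$$2\langle\xi,\Phi x_\nu-\Phi a\rangle\ge(1+\kappa)\|\xi\|^2,\qquad \mathbb E\|r(x_{\nu-1})\|^2\ge q\,\mathbb E\|r_+\|^2 .$$
Multiply (5) by $2/(t+\tau)$. Since $(1+\kappa)/(1+\kappa/2)\ge1+\kappa/3$ and $q/(t+\tau)\ge20/\kappa$, we obtain
$$\mathbb E\Big[2\langle\xi,w\rangle+\Big(1+\frac\kappa3\Big)\|\xi\|^2\Big]\le-\frac{20}\kappa\,\mathbb E\|r_+\|^2. \tag{6}$$

Lemma 2.1(a) gives
$$-\langle r_+,w\rangle\le-\|r_+\|^2+\langle r_+,\xi\rangle+\sigma\|r_+\|\,\|\xi\|.$$
Using $a_+-a=\xi-r_+$, then this bound and Lemma 2.1(b), and then Young's inequality, we get
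$$\begin{aligned}
\|a_+-v\|^2-\|a-v\|^2&=2\langle\xi-r_+,w\rangle-2\langle Ga,a_+-a\rangle+\|\xi-r_+\|^2\\
&\le2\langle\xi,w\rangle+\|\xi\|^2-\|r_+\|^2+\|r_+\|\,\|\xi\|+3\|r(u)\|(\|\xi\|+\|r_+\|)\\
&\le2\langle\xi,w\rangle+\Big(1+\frac\kappa3\Big)\|\xi\|^2+\frac2\kappa\|r_+\|^2+\frac{16}\kappa\|r(u)\|^2 .
\end{aligned}$$
Put $W_k=\|Su_k-v\|^2+\frac{16}\kappa\|r(u_k)\|^2$. By (6),
$$\mathbb E\Big[W_{k+1}+\frac2\kappa\|r(u_{k+1})\|^2\ \Big|\ u_0,\dots,u_k\Big]\le W_k. \tag{7}$$
Summation proves (a), because $\kappa W_0/2\le(\frac98+50)\|u_0-v\|^2$.

By (a), $\sum_k\|r(u_k)\|^2<\infty$ almost surely, so $\min_{i\le k}\|r(u_i)\|^2=o(1/k)$. By the strong law of large numbers, $k$ rounds use $O(k)$ evaluations almost surely. This proves (b).

By (7), $\{W_k\}$ is a nonnegative supermartingale and so converges almost surely. Since $r(u_k)\to0$, (c) follows. ∎

## 4 Applications to pseudo-monotone variational inequality problems

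If $F$ is pseudo-monotone on $C$, then $\operatorname{Fix}(S)$ is the set of Minty points. Section 3 therefore applies whenever a solution exists.

### 4.1 Weak convergence for small steps

**Theorem 4.1** *Let $F$ be pseudo-monotone on $C$, $\operatorname{Fix}(S)\ne\emptyset$ and $\lambda L<1/2$. Suppose that $I-S$ is demiclosed at zero. Then the sequence $\{u_k\}$ of Algorithm 3.3 almost surely converges weakly to a solution of $\mathrm{VI}(C,F)$.*

*Proof* We use the stochastic Fejér argument of [5]. The $u_k$ take countably many values, so they lie in a fixed separable closed subspace $X_0$. By Theorem 3.4, almost surely $\{u_k\}$ is bounded, $r(u_k)\to0$, and $\|u_k-v\|$ converges for every $v$ in a countable dense subset of $\operatorname{Fix}(S)\cap X_0$. By the triangle inequality, it then converges for every $v\in\operatorname{Fix}(S)\cap X_0$.

Any two weak cluster points $v,v'$ lie in this set. Hence $\langle u_k,v-v'\rangle$ converges, which forces $v=v'$. ∎

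Demiclosedness is automatic in finite dimension. It also holds if the pseudo-monotone operator $F:X\to X$ is monotone or sequentially weak-to-weak continuous [18, Propositions 4.1 and 4.2].

### 4.2 Arbitrary steps

The next method resembles simplicial decomposition [11]. It cannot solve the restricted problems, because it does not know $F$, so it tries all averages instead.

**Algorithm 4.2** Fix an integer $m\ge1$.

(i) **Initialization:** Given $u\in C$, put $V_0=\{Su\}$.

(ii) **Iterative step:** For $0\le k\le2^m-2$, let $A_k$ be the set of arithmetic means of $m$ points of $V_k$, with repetitions allowed. Put $V_{k+1}=V_k\cup S(A_k)$.

(iii) **Output:** Return a point $\hat x\in\bigcup_kA_k$ of least residual.

Since $|V_{k+1}|\le|V_k|+|V_k|^m$, the number of evaluations is bounded by a triply exponential function of $m$ alone.

**Theorem 4.3** *Let $C$ be bounded and $F$ pseudo-monotone on $C$. For every $\lambda>0$, the output of Algorithm 4.2 satisfies*
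$$\|r(\hat x)\|\le5(1+\sigma)\,m^{-1/4}\operatorname{diam}C .$$

*Proof* By scaling, assume $\operatorname{diam}C=1$. We have no bound on the size of $G$, so we introduce the Hilbert norm
$$\|x\|_*^2=\|x\|^2+(1+\sigma)^{-2}\langle Gu,x\rangle^2 .$$
For $x,x'\in C$, (2) gives $\langle Gx,Sx-Sx'\rangle\le1$, and hence $\langle Gu,Sx-Sx'\rangle\le1+\sigma$. Thus $\operatorname{conv}S(C)$ has $*$-diameter at most $\sqrt2$. Also,
$$|\langle Gz,x\rangle|\le|\langle Gu,x\rangle|+\sigma\|x\|\le\sqrt2(1+\sigma)\|x\|_*\quad\text{for }z\in C,\ x\in X. \tag{8}$$

Put $Q_k=\operatorname{conv}V_k$. A continuous variational inequality on a nonempty finite-dimensional compact convex set has a solution [9]. By pseudo-monotonicity, there is therefore $v_k\in Q_k$ with
$$\langle Gz,z-v_k\rangle\ge0\quad\text{for all }z\in Q_k.$$

For a block $J$ of consecutive indices, let $p_J$ be the point of $\operatorname{conv}\{v_k:k\in J\}$ that is $*$-nearest to $Su$. Put $\mu(J)=\|p_J-Su\|_*^2\in[0,2]$. If $J'\subset J$, the projection inequality gives
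$$\|p_{J'}-p_J\|_*^2\le\mu(J')-\mu(J).$$
Start from $\{0,\dots,2^m-1\}$ and pass $m$ times to a half with the larger value of $\mu$. In one of these steps $\mu$ increases by at most $2/m$. The lower half $J_1$ and the upper half $J_2$ at that step satisfy $\|p_{J_1}-p_{J_2}\|_*\le2\sqrt{2/m}$.

Let $k=\max J_1$. The sets $Q_j$ increase, so $p_{J_1}\in Q_k$ and
$$\langle Gz,z-p_{J_2}\rangle\ge0\quad\text{for all }z\in Q_{k+1}. \tag{9}$$

We now use Maurey's sampling argument [17]. The average of $m$ independent $V_k$-valued samples with mean $p_{J_1}$ has mean squared $*$-error at most $2/m$. Hence some $x\in A_k$ satisfies $\|x-p_{J_2}\|_*\le3\sqrt{2/m}$.

Put $\theta=1/(2+2\sigma)$ and $z=x-\theta r(x)\in Q_{k+1}$. By (2), $\langle Gx,r(x)\rangle\ge\|r(x)\|^2$, so $\langle Gz,r(x)\rangle\ge\|r(x)\|^2/2$. By (9) and (8),
$$\frac\theta2\|r(x)\|^2\le\langle Gz,x-z\rangle\le\langle Gz,x-p_{J_2}\rangle\le\frac{6(1+\sigma)}{\sqrt m}.$$
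Thus $\|r(x)\|^2\le24(1+\sigma)^2/\sqrt m$. ∎

## 5 Hard problems beyond the threshold

We construct problems whose seed looks, on a hyperplane, like a map without approximate fixed points. The Minty point lies in the direction normal to that hyperplane, and the projection erases the component of $F$ that would reveal it.

**Proposition 5.1** *Let $Y$ be an infinite-dimensional Hilbert space and $\eta>0$. There are $\varepsilon>0$ and $\Gamma:Y\to Y$ such that $I-2\Gamma$ is $(1+\eta)$-Lipschitz and*
$$\|\Gamma y\|=1,\qquad\|y-\Gamma y\|\ge\varepsilon\qquad\text{for all }y\in Y.$$

The proof is in Appendix-III.

**Example 5.1** Let $\sigma>1$, and let $X=Y\oplus Z$ be an orthogonal sum of infinite-dimensional closed subspaces. Put $\eta=(\sigma-1)/2$ and $H=\max\{1,3/\eta\}$, and take $\Gamma$ and $\varepsilon$ from Proposition 5.1. Define
$$C=\{y+z:\ y\in Y,\ z\in Z,\ \|y\|+\|z\|/H\le1\}.$$
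For a unit vector $e\in Z$, let $s(x)=1-\langle x,e\rangle/H$ and $\chi(x)=\min\{1,\max\{0,s(x)\}\}$. Put
$$G_ex=x-\langle x,e\rangle e-\chi(x)\big(2\Gamma(P_Yx)+e/H\big),\qquad F_e=G_e/\lambda .$$
Then the following hold (Appendix-IV):

- (a) $G_e$ is $\sigma$-Lipschitz.
- (b) $v=He$ is a Minty point of $\mathrm{VI}(C,F_e)$.
- (c) If $x\perp e$, then $P_C(x-G_ex)=\Gamma(P_Yx)$.

**Theorem 5.1** *Let $X$ be infinite-dimensional and $\lambda L>1$, and take $C$ and $\varepsilon$ from Example 5.1. For every $n$, every starting point and every deterministic seed method with $n$ evaluations, there is an $L$-Lipschitz operator with a Minty point in $C$ for which*
$$\|\hat x-S\hat x\|\ge\varepsilon .$$
*Neither $C$ nor $\varepsilon$ depends on $n$ or on the method.*

*Proof* We use a resisting oracle [15]. Answer every query $x$ by $\Gamma(P_Yx)$. This determines $n$ query points and an output $\hat x$. Choose a unit vector $e\in Z$ orthogonal to these $n+1$ points. By Example 5.1(c), the answers are those of the seed of $F_e$. So on $\mathrm{VI}(C,F_e)$ the method returns the same $\hat x$, and
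$$\|\hat x-S\hat x\|\ge\|P_Y\hat x-\Gamma(P_Y\hat x)\|\ge\varepsilon. \qquad∎$$

**Remark 5.1** (i) Since $C$ is fixed, the method may know it and use $P_C$ freely.

(ii) Random inputs with countably many values do not help. Given $p<1$, select finitely many outcomes of total probability at least $p$, and take $e$ orthogonal to all their queries and outputs.

We can now answer (Q1) and (Q2).

**Theorem 5.2** *Let $X$ be infinite-dimensional and fix $\lambda,L>0$. Consider problems $\mathrm{VI}(C,F)$ with $C$ bounded and $F$ $L$-Lipschitz.*

- (a) *The class of those with a Minty point is seed-solvable if and only if $\lambda L\le1$.*
- (b) *The class of those with $F$ pseudo-monotone on $C$ is always seed-solvable.*

*Proof* Corollary 3.1 and Theorem 5.1 give (a). Theorem 4.3 gives (b). ∎

## 6 Concluding remarks and further research

The usual extragradient estimates do not distinguish pseudo-monotonicity from the Minty condition. Theorem 5.2 shows that, in infinite dimension, access to the seed alone separates them exactly when $\lambda L>1$.

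Three questions remain open:

- Can the rate $n^{-1/2}$ be reached for $1/2\le\lambda L<1$?
- Is a polynomial rate possible at $\lambda L=1$?
- Can Algorithm 4.2 be replaced by a method of polynomial cost?

## Appendix-I: Proof of Lemma 2.2

Replace $\xi_n$ and $f_n$ by $0$ for $n>N$. This leaves both sums unchanged. It also preserves the hypothesis, because $\xi_0=f_0=0$. In the complexification of $X$, put
$$\hat\xi(\omega)=\sum_n\xi_n\mathrm e^{in\omega},\qquad \mathcal E(\xi)=\frac1{2\pi}\int_{-\pi}^{\pi}|1-\mathrm e^{i\omega}|^b\,\|\hat\xi(\omega)\|^2\,d\omega .$$
The argument of $(1-\mathrm e^{i\omega})^b$ lies in $[-b\pi/2,b\pi/2]$. By Parseval's identity and the Cauchy–Schwarz inequality,
$$A:=\sum_n\langle(D^b\xi)_n,\xi_n\rangle\ge\cos(b\pi/2)\,\mathcal E(\xi),\qquad\Big|\sum_n\langle(D^b\xi)_n,f_n\rangle\Big|\le\sqrt{\mathcal E(\xi)\mathcal E(f)}.$$

Let $c_k'$ be the coefficients $c_k$ for the exponent $b/2$. Then
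$$|1-\mathrm e^{i\omega}|^b=2^{b/2}(1-\cos\omega)^{b/2}=2^{b/2}\sum_{k\ge1}c_k'(1-\cos^k\omega).$$
Each $\cos^k\omega$ is a convex combination of the functions $\cos j\omega$. Hence $|1-\mathrm e^{i\omega}|^b=\sum_{j\ge1}\beta_j|1-\mathrm e^{ij\omega}|^2$ with $\beta_j\ge0$, and
$$\mathcal E(\xi)=\sum_{j\ge1}\beta_j\sum_{n\in\mathbb Z}\|\xi_n-\xi_{n-j}\|^2 .$$
It follows that $\mathcal E(f)\le\sigma^2\mathcal E(\xi)$. The sum to be estimated is therefore at least
$$A-\sigma\mathcal E(\xi)\ge\Big(1-\frac{\sigma}{\cos(b\pi/2)}\Big)A\ge-\delta A. \qquad∎$$

## Appendix-II: Proof of Proposition 3.1

Put $p_n=-r(x_{n-1})$ for $n\ge1$. Then (4) becomes
$$p_n=K(D^b\xi)_n+t\xi_n. \tag{10}$$
Fix $N$. Unmarked sums run over $1\le n\le N$.

By (10), the generating series of $\xi_n-\xi_{n-1}$ is that of $p_n$ multiplied by
$$h(\zeta)=\frac{1-\zeta}{t+K(1-\zeta)^b}.$$
In the open unit disc, $\operatorname{Re}(1-\zeta)^b>0$. Thus $h$ is analytic there and $|h(\zeta)|\le|1-\zeta|^{1-b}/K\le2/K$. The coefficients of the product up to degree $N$ depend only on $p_1,\dots,p_N$. Parseval's identity therefore gives
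$$\sum\|\xi_n-\xi_{n-1}\|^2\le\frac4{K^2}\sum\|p_n\|^2 .$$
Apply Lemma 2.1(a) at $x_{n-1}$. Since $\Phi$ is $(1+\sigma)$-Lipschitz and $K\ge8(1+\sigma)$,
$$\sum\langle p_n,\Phi x_n-v\rangle\le-\Big(1-\frac{2(1+\sigma)}K\Big)\sum\|p_n\|^2\le-\frac34\sum\|p_n\|^2. \tag{11}$$

Let $f_n=Gx_n-Ga$. By (10) and the identity $\sum(D^b\xi)_n=\sum\gamma_{N-n}\xi_n$, the left side of (11) equals
$$t\sum\langle\xi_n,\Phi x_n-v\rangle+K\sum\langle(D^b\xi)_n,\xi_n+f_n\rangle+K\sum\gamma_{N-n}\langle\xi_n,\Phi a-v\rangle .$$
By Lemma 2.2 and (10), the middle term is at least
$$-\delta\sum\langle p_n,\xi_n\rangle\ge-\sum\big(\tfrac14\|p_n\|^2+\delta^2\|\xi_n\|^2\big).$$
Consequently,
$$\sum\Big[\tfrac12\|p_n\|^2-\delta^2\|\xi_n\|^2+t\langle\xi_n,\Phi x_n-v\rangle+K\gamma_{N-n}\langle\xi_n,\Phi a-v\rangle\Big]\le0. \tag{12}$$

Using Lemma 2.1(c), $\gamma_j\le1$ and $t\ge2\delta^2$ in (12), we find
$$\sum\Big[\tfrac12\|p_n\|^2+\tfrac t2\|\xi_n\|^2-(t+K)\varrho\|\xi_n\|-\tfrac t4\varrho^2\Big]\le0 .$$
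Thus $\sum(\|p_n\|^2+\|\xi_n\|^2)=O(N)$. This proves $\mathbb E\|\xi_\nu\|^2<\infty$ and justifies the following change in the order of summation.

Multiply (12) by $(1-q)^2q^{N-1}$ and sum over $N\ge1$. Since
$$\sum_{N\ge n}(1-q)^2q^{N-1}=\mathbb P(\nu=n),\qquad\sum_{N\ge n}(1-q)^2q^{N-1}\gamma_{N-n}=(1-q)^b\,\mathbb P(\nu=n),$$
the result is (5). ∎

## Appendix-III: Proof of Proposition 5.1

Choose a unit vector $y_0\in Y$, and let $B$ be the closed unit ball of its orthogonal complement in $Y$. Lemma 2.3 provides an $\ell$-Lipschitz map $\psi:B\to B$ with $\|w-\psi(w)\|\ge\varepsilon_0>0$ on $B$.

For $d\in(0,1/2]$, let $\Pi$ be the metric projection of $Y$ onto $dB$. Define
$$g(y)=(1-d)\Pi y+d^2\psi(\Pi y/d)\in dB,\qquad\Gamma y=g(y)+\sqrt{1-\|g(y)\|^2}\;y_0 .$$
Then $\|\Gamma y\|=1$.

The map $g-\Pi$ is $d(1+\ell)$-Lipschitz, and $w\mapsto\sqrt{1-\|w\|^2}$ is $2d$-Lipschitz on $dB$. So the Lipschitz constant of $\Gamma-\Pi$ is at most
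$$d(1+\ell)+2d\big(1+d(1+\ell)\big).$$
Choose $d$ so that this is at most $\eta/2$. Since $I-2\Pi$ is nonexpansive, $I-2\Gamma$ is $(1+\eta)$-Lipschitz.

Finally, $\Pi\Gamma y=g(y)$. With $w=\Pi y/d$, we get
$$\|y-\Gamma y\|\ge\|\Pi y-g(y)\|=d^2\|w-\psi(w)\|\ge d^2\varepsilon_0=:\varepsilon. \qquad∎$$

## Appendix-IV: Proof of Example 5.1

(a) Fix a constant $\chi\in[0,1]$. The map $x\mapsto x-\langle x,e\rangle e-2\chi\Gamma(P_Yx)$ acts on the $Y$-component as $(1-\chi)I+\chi(I-2\Gamma)$, and on the $Z$-component as an orthogonal projection. Hence it is $(1+\eta)$-Lipschitz. The function $\chi(\cdot)$ is $(1/H)$-Lipschitz, and $\|2\Gamma(P_Yx)+e/H\|\le3$. So the Lipschitz constant of $G_e$ is at most $1+\eta+3/H\le\sigma$.

(b) The point $He$ lies in $C$. Write $x=y+\langle x,e\rangle e+z$ with $y\in Y$, $z\in Z$ and $z\perp e$. With $s=s(x)$ and $\chi=\chi(x)$,
$$x-He=y+z-Hse,\qquad G_ex=y-2\chi\Gamma y+z-\chi e/H .$$
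Since $\|\Gamma y\|=1$,
$$\langle G_ex,x-He\rangle=\|y-\chi\Gamma y\|^2+\|z\|^2+\chi(s-\chi).$$
The last term vanishes for $s\le1$ and is positive for $s>1$. This proves (1).

(c) If $x\perp e$, then $\chi(x)=1$ and $x-G_ex=2p+e/H$, where $p=\Gamma(P_Yx)\in C$. For every $y+z\in C$ with $y\in Y$ and $z\in Z$,
$$\langle p+e/H,\;y+z-p\rangle\le\|y\|+\|z\|/H-1\le0 .$$
Therefore $P_C(2p+e/H)=p$. ∎
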